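\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,booktabs,algorithm,algorithmic}
\allowdisplaybreaks
\DeclareMathOperator{\avg}{avg}
\newcommand{\bw}{\bm{w}}
\newcommand{\bh}{\bm{h}}
\newcommand{\hh}{\hat{\bm{h}}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bn}{\bm{n}}
\newcommand{\bv}{\bm{v}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Sharp Round Complexity of Norm-Calibrated Federated Unlearning Over Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated unlearning by norm calibration rebuilds a model from new local directions, each rescaled to the norm of an update stored during training. Over a wireless network, its delay is proportional to the number of calibration rounds. The existing bound on this number, due to Chen \emph{et al.}, is cubic in the condition number $\kappa$ for accurate local solutions, depends on ratios that are known only after the run, and, as we show, fails as stated. In this paper, we prove a guarantee for the same algorithm that holds for arbitrary stored norms, every local accuracy $\eta<1$, and every weight $\xi>0$ of the global gradient in the local problems. With $\xi=3/2$ and suitable geometric norms, it gives accuracy $\epsilon_0$ in $27\kappa\ln(1/\epsilon_0)/(16(1-\eta))$ rounds. Under the original hypotheses, we obtain a corrected bound that gains a factor between $\kappa$ and $\kappa^2$. We then prove matching lower bounds for worst-case $\eta$-accurate local solutions, with $\eta$ bounded away from zero. If there are many users and they share one norm per round, the optimal number of rounds grows as $\kappa^2$, $\kappa^{4/3}$, or $\kappa$ according to whether $\xi<1$, $\xi=1$, or $\xi>1$. Finally, the resulting delay minimization problem is convex after a change of variables.
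\end{abstract}

\begin{IEEEkeywords}
Federated unlearning, norm calibration, round complexity, lower bounds, delay minimization.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{E}{dge} devices now hold much of the data on which learning systems depend. Federated learning (FL) lets them train a common model while the data stay local \cite{mcmahan}. A user who later withdraws leaves a trace in that model, and privacy law may require the trace to be removed. This is the task of machine unlearning \cite{cao} and, in the distributed setting, of federated unlearning (FU). FedEraser \cite{liu} performs FU by \emph{norm calibration}: the remaining users compute new directions, and the server gives each direction the norm of an update stored during training. In a wireless network, every such round costs uplink time and battery energy, so resource allocation must start from a reliable count of the rounds.

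Chen \emph{et al.} \cite{chen} combined norm calibration with the distributed approximate Newton (DANE) method \cite{shamir} in an algorithm for federated unlearning networks (FUN). Their convergence result \cite[Lemma~1]{chen} concerns smooth strongly convex losses with condition number $\kappa$. For accurate local solutions, it prescribes at least $\kappa^3\ln(1/\epsilon_0)$ rounds to reach accuracy $\epsilon_0$.

The cubic dependence is common to this family of methods. It appears for DANE without a proximal term \cite[Thm.~4]{shamir}, for its inexact wireless version \cite{yang,yangdelay}, and for the related method FEDL \cite[Thm.~1]{dinh}. A line search along a convex combination of local directions has a guarantee of order $\kappa^4$ \cite{mahajan}. Faster rates are known for other algorithms. A proximal term gives a rate that is linear in the Hessian dissimilarity \cite{jiang}, and gradient methods with momentum need order $\sqrt\kappa$ rounds \cite{arjevani}. None of these analyses covers steps whose lengths are dictated by a stored history.

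Two questions therefore remain for FUN. The hypothesis of \cite{chen} bounds the ratios of the stored norms to the norms of updates that have not yet been computed, so it is unclear what the history alone guarantees. It is also unknown how few rounds calibration can achieve. We address both questions with the following results.
\begin{itemize}
\item We bound the error of FUN for \emph{arbitrary} stored norms, with no assumption on the ratios and no restriction on the gradient weight $\xi$ (Theorem~1). The bound can be computed before the first model update. For $\xi=3/2$ and suitable geometric norms, it reduces $\kappa^3$ to $27\kappa/16$.
\item We give a counterexample to \cite[Lemma~1]{chen} and prove a correct bound under the same hypotheses (Theorem~2). It gains a factor of at least $\kappa$ for every $\xi$, and $\kappa^2$ at $\xi=1$.
\item We prove matching lower bounds for worst-case inexact local solutions, even when the norms are chosen adaptively (Theorem~3). They exhibit a phase transition at $\xi=1$, with critical exponent $4/3$ when the users share one norm per round.
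\item We show that the energy-constrained delay minimization problem is then a convex program in all variables, including the local accuracy (Lemma~2).
\end{itemize}

Several of our tools have precedents. Geometric step lengths for normalized directions go back to Shor and Goffin \cite{goffin}. At $\xi=1$, a damped step along one user's update is a generalized conditional gradient step, and the proof of Theorem~2 follows the argument that gives such steps a linear rate \cite{ghadimi,zhao}. Using new coordinates in every round is a standard device for lower bounds \cite{nemirovski}.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:conv} states the convergence results. Section~\ref{sec:delay} applies them to delay minimization. Section~\ref{sec:end} contains closing remarks, and the longer proofs are in the appendices. Table~\ref{tab:notation} collects the notation.

\begin{table}[t]
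\caption{Principal Notation}\label{tab:notation}
\centering\footnotesize
\begin{tabular}{ll}
\toprule
\textbf{Symbol}&\textbf{Meaning}\\
\midrule
$m$ & Number of remaining users\\
$\gamma,L,\kappa$ & Strong convexity, smoothness, and $L/\gamma$\\
$\epsilon_0,\eta$ & Global and local accuracy\\
$\xi$ & Weight of the global gradient\\
\midrule
$\bw_j,\Delta_j$ & Model and loss gap after $j$ FU rounds\\
$\hh_{k,j}$ & New update of user $k$\\
$\ell_{k,j}$ & Stored norm of user $k$\\
$\lambda_{k,j}$ & Calibration ratio $\ell_{k,j}/\|\hh_{k,j}\|$\\
$V_k$ & Optimal gain of the local problem\\
\midrule
$f_k,p_k,b_k,t_k$ & CPU frequency, power, bandwidth, upload time\\
$T$ & Unlearning delay\\
\bottomrule
\end{tabular}
\end{table}

\section{System Model}\label{sec:model}
We adopt the setting of \cite{chen}. A base station (BS) serves $K$ users, one of whom asks to be forgotten. The other $m=K-1$ users are indexed by $k$, and $\avg_k$ denotes the average over them. We write $x_+=\max\{x,0\}$.

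\subsection{FL Model}
During training, the BS records the users' updates at regular intervals. Only their norms enter the FU phase. We denote the $j$-th stored norm of user $k$ by $\ell_{k,j}\ge0$, for $j=0,1,\dots$, and make no assumption on how it was produced. The minimum, average, and maximum over $k$ are $\ell_j^{\min}$, $\bar\ell_j$, and $\ell_j^{\max}$. The norms are \emph{common} if $\ell_{k,j}$ does not depend on $k$.

\subsection{FU Model}
The goal is to minimize $F=\avg_kF_k$, where $F_k$ is the differentiable loss of user $k$. At a point $\bw$, let $\bg=\nabla F(\bw)$ and
\[
\phi_k(\bh)=F_k(\bw+\bh)-F_k(\bw)-\nabla F_k(\bw)^T\bh .
\]
Every loss is $\gamma$-strongly convex and $L$-smooth, that is,
\begin{equation}\label{eq:class}
\tfrac{\gamma}{2}\|\bh\|^2\le\phi_k(\bh)\le\tfrac L2\|\bh\|^2
\quad\text{for all }\bw,\bh .
\end{equation}
Let $\kappa=L/\gamma$, let $\bw^*$ minimize $F$, and put $\Delta_j=F(\bw_j)-F(\bw^*)$. The model $\bw_j$ has accuracy $\epsilon_0$ if $\Delta_j\le\epsilon_0\Delta_0$.

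Up to an additive constant, the local objective of user $k$ is
\begin{equation}\label{eq:local}
G_k(\bh)=\phi_k(\bh)+\xi\bg^T\bh ,
\end{equation}
where $\xi>0$. We call $V_k=-\min G_k$ the \emph{gain} of user $k$. An update $\hh_k$ has local accuracy $\eta\in[0,1)$ if
\begin{equation}\label{eq:acc}
G_k(\hh_k)\le-(1-\eta)V_k .
\end{equation}
The convergence proofs in \cite{chen,yang} use the local solver only through \eqref{eq:acc}, and so do ours. Algorithm~\ref{alg} states the procedure. If $\bg\ne\bm0$, then $V_k>0$ and hence $\hh_k\neq\bm0$. If $\bg=\bm0$, the model is optimal and is left unchanged from then on.

\begin{algorithm}[t]
\caption{FUN \cite{chen} With an Arbitrary Local Solver}\label{alg}
\begin{algorithmic}[1]
\FOR{$j=0,1,\dots$}
\STATE The BS collects the local gradients at $\bw_j$ and broadcasts $\nabla F(\bw_j)$.
\STATE Every remaining user uploads an update $\hh_{k,j}$ that satisfies \eqref{eq:acc} at $\bw=\bw_j$.
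\STATE With $\lambda_{k,j}=\ell_{k,j}/\|\hh_{k,j}\|$, the BS broadcasts
\begin{equation}\label{eq:update}
\bw_{j+1}=\bw_j+\avg_k\lambda_{k,j}\hh_{k,j}.
\end{equation}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The hypothesis of \cite[Lemma~1]{chen} is that, over the stored rounds,
\begin{equation}\label{eq:ratio}
0<\alpha\le\lambda_{k,j}\le\beta,\qquad \xi\beta\le1/\kappa,
\end{equation}
where $\alpha$ and $\beta$ are the extreme ratios. The lemma asserts accuracy $\epsilon_0$ after
\begin{equation}\label{eq:old}
J_{\rm old}=\frac{2L^2\ln(1/\epsilon_0)/(\xi\beta)}
{(\gamma-L\xi\beta)(\sqrt\gamma-\sqrt{\eta L})^2+(1-\eta)\gamma^2}
\end{equation}
rounds. Its proof squares a lower bound proportional to $1-\sqrt{\eta\kappa}$, which requires $\eta\le1/\kappa$. In that range the denominator is at most $2(1-\eta)\gamma^2$, so
\begin{equation}\label{eq:oldsize}
J_{\rm old}\ge\frac{\kappa^2\ln(1/\epsilon_0)}{\xi\beta(1-\eta)}
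\ge\frac{\kappa^3\ln(1/\epsilon_0)}{1-\eta}.
\end{equation}
The proof also replaces $\lambda_{k,j}$ by $\beta$ in front of a negative term. The following example shows that no bound in terms of $\beta$ alone can hold.

\textit{Example 1:} Two users have the loss $(w-1)^2/2$, and the leaving user has $(w+1)^2/2$. Start both phases at $0$, take $\xi=1/2$, and store every round. One gradient step of size $1$ solves each local problem exactly. DANE training converges to $1/3$ and stores $\ell_{k,j}=2^{-j}/6$. Algorithm~\ref{alg} then produces $w_j=(1-2^{-j})/3$, with ratios $(1/3-w_j)/(1-w_j)\in(0,1/3]$. Thus \eqref{eq:ratio} holds on every finite horizon, with $\kappa=1$ and $\beta=1/3$. Nevertheless, $\Delta_j>4\Delta_0/9$ for all $j$.

\subsection{Computation and Transmission Model}
We keep the cost model of \cite{chen}. In each round, user $k$ runs $A_k\log_2(1/\eta)$ CPU cycles at frequency $f_k$, spending energy $\varsigma f_k^2$ per cycle. It then sends $s$ bits in time $t_k$, using bandwidth $b_k$ and power $p_k$. The upload succeeds for every channel in the uncertainty set if
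\begin{equation}\label{eq:rate}
t_kb_k\log_2(1+\Gamma_kp_k/b_k)\ge s,
\end{equation}
where $\Gamma_k>0$ is the worst-case channel power gain divided by the noise spectral density.

\section{Convergence Analysis for Norm Calibration}\label{sec:conv}
We first bound the local gains from below. We then derive two upper bounds on the number of rounds and show that both have the optimal order.

\subsection{Gains of the Local Problems}
The rates are governed by two functions of $\xi$. For $\xi<1$, define
\begin{equation}\label{eq:small}
\begin{aligned}
\Phi&=\big(\xi+(1-\xi)\sqrt\kappa\big)^2,\\
\Psi&=\max\big\{16\kappa(1-\xi)^2,\ \min\{2m,4\kappa^{1/3}\}\big\}.
\end{aligned}
\end{equation}
For $\xi\ge1$, with the convention $1/0=\infty$, define
\begin{equation}\label{eq:large}
\begin{aligned}
\Phi&=\min\{\xi,\kappa\},\\
\Psi&=\min\Big\{\xi m,\ (4\xi^2\kappa)^{1/3},\ \frac{\xi^3}{4(\xi-1)}\Big\}.
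\end{aligned}
\end{equation}
We always have $1\le\Phi\le\kappa$ and $\Psi\ge1$. Moreover, $\Phi=1$ at $\xi=1$, and $\Psi\le27/16$ at $\xi=3/2$.

\textit{Lemma 1:} At any point $\bw$, with $\Delta=F(\bw)-F(\bw^*)$,
\begin{align}
\avg_kV_k&\ge\xi^2\Delta/\Phi,\label{eq:gain1}\\
\avg_k\sqrt{V_k}&\ge\xi\sqrt{\Delta/\Psi}.\label{eq:gain2}
\end{align}
For any $\ell_k\ge0$ with average $\bar\ell$ and maximum $\ell^{\max}$,
\begin{equation}\label{eq:gain3}
\avg_k\ell_k\sqrt{V_k}\ge\sqrt{\xi\Delta}\,\big(\bar\ell-\ell^{\max}/\xi\big).
\end{equation}

\textit{Proof:} Given in Appendix~\ref{app:gain}.\done

The idea is to evaluate every local objective at the global correction $\bw^*-\bw$. For $\xi\ge1$, this certifies an average gain of order $\Delta$, whereas a gradient step certifies only $\Delta/\kappa$. Without calibration, $\xi$ also sets the step length, which is why it is kept below $1/\kappa$ in \cite{yang}. Calibration separates these two roles.

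\subsection{Convergence for Arbitrary Stored Norms}
Define the useful length of round $j$ by
\begin{equation}\label{eq:sigma}
\sigma_j=\sqrt{1-\eta}\,\max\Big\{\frac{\ell_j^{\min}}{\sqrt\Psi},\
\frac{\bar\ell_j-\ell_j^{\max}/\xi}{\sqrt\xi}\Big\}.
\end{equation}

\textit{Theorem 1:} Assume \eqref{eq:class}, and run Algorithm~\ref{alg} with any $\xi>0$, any $\eta\in[0,1)$, and any stored norms. Take $R_0\ge\sqrt{2\Delta_0/\gamma}$, and define $R_{j+1}\ge0$ by
\begin{equation}\label{eq:rec}
R_{j+1}^2=\big(R_j^2-2\sigma_jR_j\big)_++\kappa\bar\ell_j^{\,2}.
\end{equation}
Then $\Delta_j\le\gamma R_j^2/2$ and $\|\bw_j-\bw^*\|\le R_j$ for every $j$.

\textit{Proof:} Given in Appendix~\ref{app:upper}.\done

The choice $R_0=\|\nabla F(\bw_0)\|/\gamma$ is admissible, so the BS can evaluate the whole sequence after one gradient exchange. In particular, unlearning inherits the decay rate of a history that has enough total length and does not decay too quickly.

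\textit{Corollary 1:} Let $\kappa\ge2$, $\theta\in(0,1]$, and $q\in(0,1)$. Suppose that $\bar\ell_j\le\ell q^j$ and $\sigma_j\ge\theta\ell q^j$ in every round, where
\begin{equation}\label{eq:geo}
1-q^2\le\frac{\theta^2}{\kappa},\qquad
R\triangleq\frac{\theta\ell}{1-q^2}\ge\sqrt{\frac{2\Delta_0}{\gamma}} .
\end{equation}
Then $\Delta_j\le\gamma R^2q^{2j}/2$.

\textit{Proof:} Start \eqref{eq:rec} at $R_0=R$, and put $y=1-q^2\le1/2$. The right side of \eqref{eq:rec} is nondecreasing in $R_j$. Hence $R_j\le Rq^j$ implies
\[
R_{j+1}^2\le R^2q^{2j}\big(1-2y+\kappa y^2/\theta^2\big)\le R^2q^{2j+2},
\]
and the claim follows by induction.\done

For common norms $\ell_{k,j}=\ell q^j$, we can take $\theta^2=(1-\eta)/\Psi$. With equality in both parts of \eqref{eq:geo}, accuracy $\epsilon_0$ holds as soon as
\begin{equation}\label{eq:Jcommon}
j\ge\frac{\kappa\Psi}{1-\eta}\ln\frac1{\epsilon_0}.
\end{equation}
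At $\xi=3/2$, this is at most $27\kappa\ln(1/\epsilon_0)/(16(1-\eta))$ rounds. If $\Delta_0$ is unknown, the choice $R=\|\nabla F(\bw_0)\|/\gamma$ satisfies $\gamma R^2/2\le\kappa\Delta_0$, so it only replaces $\ln(1/\epsilon_0)$ by $\ln(\kappa/\epsilon_0)$.

Unequal norms are covered as well. If $\ell q^j/\rho\le\ell_{k,j}\le\ell q^j$, we can take $\theta^2=(1-\eta)/(\rho^2\Psi)$. For an arbitrary history with $\bar\ell_j>0$, the BS can multiply the norms of round $j$ by one factor so that $\bar\ell_j=\ell q^j$. Let $P=\sup_j\ell_j^{\max}/\bar\ell_j\le m$, and choose $\xi=2P$. The second term of \eqref{eq:sigma} gives $\theta^2=(1-\eta)/(8P)$, so \eqref{eq:Jcommon} holds with $8P$ in place of $\Psi$. By Example~1, some condition on the history, or some rescaling of it, is unavoidable.

\subsection{Convergence for Bounded Calibration Ratios}
\textit{Theorem 2:} Under \eqref{eq:class} and \eqref{eq:ratio}, for every $\eta\in[0,1)$,
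\begin{equation}\label{eq:contract}
\Delta_{j+1}\le\big(1-\alpha\xi(1-\eta)/\Phi\big)\Delta_j .
\end{equation}
Hence accuracy $\epsilon_0$ holds as soon as
\begin{equation}\label{eq:Jratio}
j\ge\frac{\Phi}{\alpha\xi(1-\eta)}\ln\frac1{\epsilon_0}.
\end{equation}
If $\xi=1$ and there is a $\zeta\ge0$ with $\avg_l\phi_l(\bh)\le\phi_k(\bh)+\zeta\|\bh\|^2/2$ for all $k,\bw,\bh$, then the condition $\beta\le1/\kappa$ can be replaced by $\beta\le\gamma/(\gamma+\zeta)$.

\textit{Proof:} Given in Appendix~\ref{app:upper}.\done

Apart from the necessary replacement of $\beta$ by $\alpha$, the bound \eqref{eq:Jratio} improves on \eqref{eq:oldsize} by the factor $\kappa^2/\Phi\in[\kappa,\kappa^2]$. The BS can enforce \eqref{eq:ratio} by clipping the ratios. With $\alpha=\beta=1/(\xi\kappa)$, the count becomes $\kappa\Phi\ln(1/\epsilon_0)/(1-\eta)$.

At $\xi=1$, the decrement in \eqref{eq:contract} is within a factor of two of the truth, even for the gradient solver. Indeed, take $F_k=\gamma\|\bw\|^2/2$ and $\lambda_{k,j}=\alpha$. Then $n$ gradient steps of size $\delta\le1/\gamma$ attain $\eta=(1-\delta\gamma)^{2n}$ and give
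\[
\Delta_{j+1}/\Delta_j=\big(1-\alpha(1-\sqrt\eta)\big)^2\ge1-2\alpha(1-\eta).
\]

\subsection{Minimum Required Number of Rounds}
One might hope to do better with a non-monotone history or with a line search. The next theorem rules this out for local solutions that are only known to satisfy \eqref{eq:acc}.

\textit{Theorem 3:} For each $\nu\in(0,1/2]$, there is a $c_\nu>0$ with the following property. Let $\kappa\ge1$, $m\ge2$, $\nu\le\xi\le1/\nu$, $\nu\le\eta<1$, and $0<\epsilon_0\le1/10$.
\begin{enumerate}
\item[(a)] There are losses satisfying \eqref{eq:class}, an initial model, and a rule for choosing local solutions satisfying \eqref{eq:acc}, such that for all norms $\ell_{k,j}\ge0$,
\[
\Delta_j>\epsilon_0\Delta_0\quad\text{whenever}\quad
j\le c_\nu\frac{\kappa\Phi}{1-\eta}\ln\frac1{\epsilon_0}.
\]
\item[(b)] If the norms are required to be common, the same statement holds with $\Psi$ in place of $\Phi$.
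\end{enumerate}
In both parts, the norms of each round may be chosen with full knowledge of the losses and of that round's local solutions.

\textit{Proof:} Given in Appendix~\ref{app:lower}.\done

Part (a) matches \eqref{eq:Jratio} with $\alpha=1/(\xi\kappa)$, and part (b) matches \eqref{eq:Jcommon}. The match is uniform in $\kappa$, $m$, and $\epsilon_0$, and it persists as $\eta\to1$ and as $\xi\to1$. Table~\ref{tab:rates} lists the orders for fixed $\xi$. At $\xi=1$, the gain can be concentrated on a few users, and common norms give those users too little weight. For $\xi>1$, a constant fraction of the users must have a large gain.

\begin{table}[t]
\caption{Optimal Order of the Number of Rounds for Fixed $\xi$ and $\eta\ge\nu$, Omitting the Factor $\ln(1/\epsilon_0)/(1-\eta)$}\label{tab:rates}
\centering\footnotesize
\begin{tabular}{lccc}
\toprule
\textbf{Norms}&$\xi<1$&$\xi=1$&$\xi>1$\\
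\midrule
Common&$\kappa^2$&$\kappa\min\{m,\kappa^{1/3}\}$&$\kappa$\\
User-specific, adaptive&$\kappa^2$&$\kappa$&$\kappa$\\
\bottomrule
\end{tabular}
\end{table}

The hard losses are continuously differentiable and piecewise quadratic, and their dimension grows with the number of rounds. Their local solutions are chosen adversarially subject to \eqref{eq:acc}. We do not claim Theorem~3 for exact local solutions or for one particular solver. The upper bounds hold for all solvers.

\section{Resource Allocation for Delay Minimization}\label{sec:delay}
\subsection{Problem Formulation}
Both \eqref{eq:Jcommon} and \eqref{eq:Jratio}, the latter with a fixed clipping interval, have the form $J(\eta)=J_0/(1-\eta)$. Treating iteration counts as real numbers, as in \cite{chen}, we obtain
\begin{subequations}\label{eq:prob}
\begin{align}
\min\ \ &T\\
\text{s.t.}\ \ &J(\eta)\big(A_k\log_2(1/\eta)/f_k+t_k\big)\le T,\label{eq:c1}\\
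&J(\eta)\big(\varsigma f_k^2A_k\log_2(1/\eta)+p_kt_k\big)\le E_k^{\max},\label{eq:c2}\\
&\textstyle\sum_kb_k\le B,\quad f_k\le f_k^{\max},\quad p_k\le p_k^{\max},\label{eq:c3}
\end{align}
\end{subequations}
together with \eqref{eq:rate}, for all $k$. Here $B$ is the total bandwidth and $E_k^{\max}$ is the energy budget. The variables are $\eta\in(0,1)$ and $T,t_k,b_k,f_k,p_k>0$.

\subsection{Joint Optimization Including the Local Accuracy}
The local accuracy is scanned over a grid in \cite{chen}. Without energy budgets, a globally optimal method was given in \cite{yangdelay}. A logarithmic substitution, as in geometric programming \cite{boyd}, handles the full problem.

\textit{Lemma 2:} Problem \eqref{eq:prob} is a convex program in $y=\ln\ln(1/\eta)$ and the logarithms of $T,t_k,b_k,f_k,p_k$.

\textit{Proof:} The derivative of $\ln(1-\eta)$ with respect to $y$ is $x/(e^x-1)$ at $x=e^y$, which is decreasing. Thus $\ln J(\eta)$ is convex in $y$. Also, $\log_2(1/\eta)=e^y/\ln2$. After taking logarithms, the left sides of \eqref{eq:c1}--\eqref{eq:c3} are therefore sums of $\ln J(\eta)$, affine functions, and log-sum-exp functions, and the right sides are affine. Next, the derivative of $\ln\ln(1+e^u)$ is $(1-e^{-x})/x$ at $x=\ln(1+e^u)$, which is decreasing. Taking $u=\ln\Gamma_k+\ln p_k-\ln b_k$ shows that the logarithm of the left side of \eqref{eq:rate} is concave.\done

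Consequently, every local minimum of \eqref{eq:prob} is global, and no grid is needed.

\section{Conclusion}\label{sec:end}
We have bounded the error of norm-calibrated unlearning in terms of the stored norms, and we have corrected and sharpened the earlier bound based on calibration ratios. With a suitable gradient weight and suitable norms, the number of rounds is linear in the condition number. For worst-case inexact local solutions, we have determined the optimal order for every fixed weight, including the transition at $\xi=1$. It remains open whether the same lower bounds hold for exact local solutions, and which training procedures produce histories that satisfy Corollary~1 without rescaling.

\appendices
\numberwithin{equation}{section}

\section{Proof of Lemma 1}\label{app:gain}
We may assume $\Delta>0$. Put $\bz=\bw^*-\bw$, $a=-\bg^T\bz$, and $\bar V=\avg_kV_k$. Then $\avg_k\phi_k(\bz)=a-\Delta$, so $a\ge\Delta$. Strong convexity gives $\|\bz\|^2\le2\Delta/\gamma$ and $\|\bg\|^2\ge2\gamma\Delta$. Evaluating $G_k$ at $-\xi\bg/L$ and at $\bz$ yields
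\begin{align}
V_k&\ge\xi^2\|\bg\|^2/(2L),\label{a:grad}\\
V_k&\ge x_k\triangleq\xi a-\phi_k(\bz),\label{a:opt}
\end{align}
where $x_k\le\xi a$ and $\avg_kx_k=\Delta+(\xi-1)a$.

For $\xi\ge1$, these inequalities give $\bar V\ge\xi^2\Delta/\kappa$ and $\bar V\ge\xi\Delta$, which is \eqref{eq:gain1}. For $\xi<1$, take $t\in(0,1)$ and use $\phi_k(t\bz)\le t\phi_k(\bz)-\gamma t(1-t)\|\bz\|^2/2$. Evaluating $G_k$ at $t\bz$ and using $a\le\|\bg\|\|\bz\|$, we obtain
\begin{align*}
\bar V/t&\ge\Delta-(1-\xi)a+\tfrac\gamma2(1-t)\|\bz\|^2\\
&\ge\Delta-\frac{(1-\xi)^2\|\bg\|^2}{2\gamma(1-t)}
\overset{\eqref{a:grad}}{\ge}\Delta-\frac{\kappa(1-\xi)^2}{\xi^2(1-t)}\bar V .
\end{align*}
The choice $t=\xi/(\xi+(1-\xi)\sqrt\kappa)$ gives \eqref{eq:gain1}.

Since $x_k\le\xi a$, inequality \eqref{a:opt} implies, for either sign of $x_k$,
\begin{equation}\label{a:root}
\sqrt{V_k}\ge x_k/\sqrt{\xi a}.
\end{equation}
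Moreover, $\avg_k\ell_k\phi_k(\bz)\le\ell^{\max}a$. Therefore
$\avg_k\ell_k\sqrt{V_k}\ge\sqrt{\xi a}\,(\bar\ell-\ell^{\max}/\xi)_+$, and \eqref{eq:gain3} follows from $a\ge\Delta$.

To prove \eqref{eq:gain2}, put
\[
Y=\frac{(\avg_k\sqrt{V_k})^2}{\xi^2\Delta},\quad A=\frac a\Delta\ge1,\quad u=1+(\xi-1)A .
\]
From $a^2\le2\|\bg\|^2\Delta/\gamma$ we get $\|\bg\|^2\ge\gamma A^2\Delta/2$. Using, in turn, \eqref{a:grad}, \eqref{a:root}, and $(\sum_k\sqrt{V_k})^2\ge\sum_kV_k$, we find
\begin{equation}\label{a:three}
Y\ge\frac{A^2}{4\kappa},\qquad Y\ge\frac{u_+^2}{\xi^3A},\qquad Y\ge\frac{u}{\xi^2m}.
\end{equation}
The first bound times the square of the second gives
\begin{equation}\label{a:cube}
Y^3\ge u_+^4/(4\kappa\xi^6).
\end{equation}
If $\xi\ge1$, then $u\ge\xi$ and $u^2\ge4(\xi-1)A$. Hence $Y$ is at least each of $1/(\xi m)$, $(4\xi^2\kappa)^{-1/3}$, and $4(\xi-1)/\xi^3$. If $\xi<1$ and $u\le1/2$, then $A\ge1/(2(1-\xi))$, so $Y\ge1/(16\kappa(1-\xi)^2)$. If $\xi<1$ and $u>1/2$, then $Y\ge1/(2m)$ and $Y^3\ge1/(64\kappa)$. In every case $Y\ge1/\Psi$.\done

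\section{Proofs of Theorems 1 and 2}\label{app:upper}
Fix a round with $\bg=\nabla F(\bw_j)\neq\bm0$, and drop the index $j$ from $\hh_{k,j}$ and $\lambda_{k,j}$. By \eqref{eq:class} and \eqref{eq:acc},
\begin{equation}\label{b:key}
-\xi\bg^T\hh_k\ge(1-\eta)V_k+\tfrac\gamma2\|\hh_k\|^2 .
\end{equation}

\subsection{Theorem 1}
By the inequality of arithmetic and geometric means, the right side of \eqref{b:key} is at least $\sqrt{2\gamma(1-\eta)V_k}\,\|\hh_k\|$. Thus \eqref{eq:update}, \eqref{eq:gain2}, and \eqref{eq:gain3} give
\begin{align*}
-\bg^T(\bw_{j+1}-\bw_j)&\ge\frac{\sqrt{2\gamma(1-\eta)}}{\xi}\avg_k\ell_{k,j}\sqrt{V_k}\\
&\ge\sigma_j\sqrt{2\gamma\Delta_j}.
\end{align*}
Also, $\|\bw_{j+1}-\bw_j\|\le\bar\ell_j$. Put $e_j=\sqrt{2\Delta_j/\gamma}$. Smoothness of $F$ now yields
\[
e_{j+1}^2\le e_j^2-2\sigma_je_j+\kappa\bar\ell_j^{\,2}.
\]
This inequality is trivial if $\bg=\bm0$. The map $x\mapsto(x^2-2\sigma_jx)_+$ is nondecreasing on $[0,\infty)$, so $e_j\le R_j$ by induction. Finally, $\|\bw_j-\bw^*\|\le e_j$ by strong convexity.\done

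\subsection{Theorem 2}
Smoothness, \eqref{b:key}, and $L\lambda_k\le\gamma/\xi$ give
\begin{align}
F(\bw_j+\lambda_k\hh_k)-F(\bw_j)
&\le\lambda_k\bg^T\hh_k+\tfrac L2\lambda_k^2\|\hh_k\|^2\nonumber\\
&\le-\lambda_k(1-\eta)V_k/\xi .\label{b:step}
\end{align}
Average over $k$, and use the convexity of $F$, the bound $\lambda_k\ge\alpha$, and \eqref{eq:gain1}. This proves \eqref{eq:contract}, and \eqref{eq:Jratio} follows from $1-x\le e^{-x}$.

Under the hypotheses of the last assertion, $\xi=1$ and $\lambda_k\le1$. By strong convexity of $G_k$, the left side of \eqref{b:step} is at most
\begin{multline*}
G_k(\lambda_k\hh_k)+\tfrac\zeta2\lambda_k^2\|\hh_k\|^2\\
\le\lambda_kG_k(\hh_k)-\tfrac{\lambda_k}{2}\big(\gamma-(\gamma+\zeta)\lambda_k\big)\|\hh_k\|^2 .
\end{multline*}
By \eqref{eq:acc}, this is at most $-\lambda_k(1-\eta)V_k$, and we conclude as before.\done

\section{Proof of Theorem 3}\label{app:lower}
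Symbols introduced here are local to this appendix. Dividing the losses by $\gamma$ changes neither \eqref{eq:acc} nor \eqref{eq:update}, so let $\gamma=1$ and $L=\kappa$. We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ that depends only on $\nu$. Put
\[
\chi=\eta(1-\eta),\qquad s=1-\eta+\chi\le1,
\]
so that $\chi\le1-\eta\le s\lesssim\chi$.

The instance has two kinds of coordinates. \emph{Scratch} coordinates make long steps costly. \emph{Reserve} coordinates hold most of the loss while hiding it from most local problems.

\subsection{Separable Losses}
Write $x_i$ for the coordinates of $\bw$, and let $F_k(\bw)=\sum_if_{k,i}(x_i)$. Each $f_{k,i}$ is continuously differentiable, with $f_{k,i}(0)=f'_{k,i}(0)=0$. Its second derivative, or curvature, is piecewise constant with values in $\{1,\kappa\}$ and equals $\kappa$ on the negative half-line. Hence \eqref{eq:class} holds and $\bw^*=\bm0$.

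The local objective splits as $G_k=\sum_iG_{k,i}$. Let $h^*_{k,i}$ and $-V_{k,i}$ be the minimizer and the minimum of $G_{k,i}$, and let $g_i$ be the $i$-th entry of $\bg$. Then
\begin{gather}
f'_{k,i}(x_i+h^*_{k,i})=f'_{k,i}(x_i)-\xi g_i,\label{c:foc}\\
G_{k,i}(sh^*_{k,i})\le-sV_{k,i},\qquad (h^*_{k,i})^2\le2V_{k,i}.\label{c:basic}
\end{gather}
If $x_i\ge0$, then $0\le g_i\le\kappa x_i$. The right side of \eqref{c:foc} then lies between $f'_{k,i}(-\xi x_i)$ and $f'_{k,i}(x_i)$, so
\begin{equation}\label{c:range}
-(1+\xi)x_i\le h^*_{k,i}\le0 .
\end{equation}

\subsection{Scratch Coordinates}
Split the users into two groups, each of size at least $m/3$. Every scratch coordinate is owned by one group. On the positive half-line, its curvature is $1$ for that group and $\kappa$ for the other, so the average curvature $\mu_i$ is at least $\kappa/3$. One scratch coordinate starts at $\mu_i^{-1/2}$. For each of the finitely many rounds under consideration, we add two \emph{fresh} coordinates, one per group, which start at $0$.

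Call a scratch coordinate \emph{live} if $x_i\ge0$, and put $U=\sum_{i\text{ live}}\mu_ix_i^2$. Initially $U=1$. Since $V_{k,i}\ge\xi^2g_i^2/(2\kappa)$, every live coordinate satisfies
\begin{equation}\label{c:live}
V_{k,i}\ge\xi^2\mu_ix_i^2/6 .
\end{equation}

In each round, user $k$ plays $sh^*_{k,i}$ on all scratch coordinates except its group's fresh coordinate for that round. There it plays a number
\[
b_k\ge b\triangleq\xi\sqrt{\chi U/12}.
\]
A fresh coordinate stays at $0$ until its round, so this entry contributes exactly $b_k^2/2$ to $G_k$.

Let $\lambda_k\ge0$ be arbitrary ratios, with average $\bar\lambda$, and put $y=(1+\xi)s\bar\lambda$. By \eqref{c:range}, each live coordinate other than the two fresh ones moves into $[(1-y)x_i,x_i]$. The two fresh coordinates become nonnegative with sum at least $\bar\lambda b$, so they add at least $\kappa\bar\lambda^2b^2/6$ to $U$. The next value of $U$ therefore obeys
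\begin{equation}\label{c:U}
U^+\ge\big[(1-y)_+^2+Ny^2\big]U\ge\frac{N}{N+1}U\ge e^{-1/N}U,
\end{equation}
where
\[
N=\frac{\kappa\chi\xi^2}{72(1+\xi)^2s^2}\gtrsim\frac{\kappa}{1-\eta}.
\]

Suppose first that there are only scratch coordinates, and take $b_k=b$. By \eqref{c:live}, $b^2/2\le\chi V_k/4$. Hence $G_k(\hh_k)\le-sV_k+\chi V_k/4$, and \eqref{eq:acc} holds. Since $2\Delta_0=1$ and $2\Delta_j$ is at least the current value of $U$, we obtain
\begin{equation}\label{c:universal}
\Delta_j\ge e^{-j/N}\Delta_0\quad\text{for all choices of norms.}
\end{equation}

\subsection{Reserve Coordinates}
Now let $\xi\le2$. Mark $pm$ of the users, where $0\le p\le1/2$ is such that
\[
1/A\triangleq1-\xi+\xi p(1-1/\kappa)>0 .
\]
Then $A\ge1$. Put
\[
d=\xi A/\kappa,\qquad\omega=A^2/\kappa+p^2A .
\]

\textit{Claim:} There are $\omega_0,c'>0$, depending only on $\nu$, with the following property. Suppose that $\omega\le\omega_0$, and that either $p=0$ or the norms are common. Then there are an instance and $\eta$-accurate local solutions with $\Delta_j>\epsilon_0\Delta_0$ for all $j\le c'(N/\omega)\ln(1/\epsilon_0)$.

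We prove the claim in this subsection and the next three. Set $\vartheta=\nu^2/60$. We will choose a large constant $M$ and then a small $\omega_0$. The constants implied by $\lesssim$ in this proof depend on neither. Since $d\le2\omega$ and $N\gtrsim\kappa\ge1/\omega$, we may assume
\begin{equation}\label{c:small}
M\omega\le\tfrac12,\quad \omega\le\tfrac1{20},\quad N\ge64,\quad 3d/\vartheta\le\tfrac12 .
\end{equation}

Add reserve coordinates $i=1,\dots,n$ with scales $c_i=(1-M\omega)^{i/2}$. On the positive half-line their curvature is $1$, except that unmarked users have curvature $\kappa$ on $[c_i,(1+d)c_i]$. Coordinate $i$ starts at $(1+d)c_i$. At $x_i=(1+t)c_i$ with $0\le t\le d$, the definition of $A$ gives
\[
g_i=c_i\big[1+t(p+(1-p)\kappa)\big]=c_i\big[1+(A-1)t/d\big].
\]
Thus $\xi g_i\ge\kappa tc_i$, with equality at $t=d$, where $g_i=Ac_i$. By \eqref{c:foc}, an unmarked user has $x_i+h^*_{k,i}\le c_i$, with equality at $t=d$. We record three consequences.
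\begin{enumerate}
\item[(i)] If $c_i\le x_i\le(1+d)c_i$, every user has curvature $1$ at all positive points below $x_i+h^*_{k,i}$.
\item[(ii)] At the starting value, an unmarked user has $V_{k,i}=\kappa d^2c_i^2/2\le2\omega c_i^2$.
\item[(iii)] At the starting value, a marked user has $V_{k,i}\ge\xi^2Ac_i^2/4$, by evaluating $G_{k,i}$ at $-\xi c_i/2$.
\end{enumerate}

Each reserve coordinate is first \emph{frozen} at its starting value, then \emph{in release}, and finally \emph{open}. An open coordinate is live if $0\le x_i\le c_i$, in which case it enters $U$ with $\mu_i=1$. Evaluating $G_{k,i}$ at $-\xi x_i/2$ shows that \eqref{c:live} holds for it too.

The run is divided into phases. Phase $i$ starts with coordinates $1,\dots,i-1$ open and $i,\dots,n$ frozen. This status is kept while $U>c_i^2/8$. Once $U\le c_i^2/8$, coordinate $i$ is in release until a round ends with $x_i\le c_i$. It then becomes open, and phase $i+1$ starts.

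\subsection{The Local Solutions}
On scratch coordinates the users play as before. On open coordinates they play $sh^*_{k,i}$, so \eqref{c:U} remains valid. On a coordinate in release they play
\begin{equation}\label{c:release}
\min\{sh^*_{k,i},\,-\vartheta sc_i\}.
\end{equation}
It remains to specify $b_k$ and the frozen entries. Let $S=\sum_{l\text{ frozen}}c_l^2$, and let $\bn$ be the unit vector with entries $c_l/\sqrt S$ on the frozen coordinates. We will take $n$ large enough that $S>0$ throughout.

A marked user takes $b_k=\sqrt{\chi V_k}$, which is at least $b$ by \eqref{c:live}, and plays $sh^*_{k,l}$ on each frozen coordinate. The reserve losses are rescaled copies of each other, so the frozen part of its update is a nonpositive multiple of $\bn$. By \eqref{c:range}, this part has length $\lesssim\chi\sqrt S$. By (iii), $\|\hh_k\|\ge b_k\gtrsim\sqrt{\chi AS}$. Therefore
\[
r\triangleq\frac1{(1-p)m}\sum_{k\text{ marked}}\frac{|\bn^T\hh_k|}{\|\hh_k\|}
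\lesssim p\sqrt{\frac\chi A}\le\sqrt\omega ,
\]
and $r\le1/2$ if $\omega_0$ is small.

An unmarked user takes $b_k=b$. Let $\bv_k$ be the part of its update outside the frozen coordinates, which is now determined. It plays
\[
\hh_k=\bv_k+\pi_k\bn,\qquad\pi_k=r\|\bv_k\|/\sqrt{1-r^2},
\]
so that $\bn^T\hh_k/\|\hh_k\|=r$. If the norms are common, the frozen parts cancel exactly in \eqref{eq:update}. If $p=0$, they all vanish. In both cases the frozen coordinates do not move.

We next show that, in phase $i$,
\begin{equation}\label{c:inv}
U\ge c_i^2/2\ \text{at its start},\qquad U\ge c_i^2/64\ \text{throughout}.
\end{equation}
The first inequality holds for $i=1$. Assume it for phase $i$. By \eqref{c:U}, at least $N\ln4\ge N$ rounds pass before the release, and the release begins with $U\ge c_i^2/16$. Each release round lowers $x_i$ by at least $\bar\lambda\vartheta sc_i\ge\vartheta yc_i/3$. Over the release rounds that end with $x_i>c_i$, the values of $y$ therefore sum to at most $3d/\vartheta\le1/2$. Hence $\prod(1-y)\ge1/2$, and \eqref{c:U} gives $U\ge c_i^2/64$.

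In the final release round, \eqref{c:range} and \eqref{c:release} show that $x_i$ moves to at least $(1-y)x_i$. If $y\le1$, the coordinate thus becomes live with value at least $(1-y)c_i$. Counting only this coordinate and the fresh ones, we get
\[
U^+\ge c_i^2\big[(1-y)_+^2+Ny^2/64\big]\ge c_i^2/2\ge c_{i+1}^2/2 .
\]
This proves \eqref{c:inv} by induction.

\subsection{Verification of the Local Accuracy}
Consider a round in phase $i$. Let $W_k$ be the sum of the gains $V_{k,l}$ over all coordinates that are not frozen. By \eqref{c:live}, \eqref{c:inv}, and $\sqrt\chi/s\ge\sqrt\nu/2$,
\begin{equation}\label{c:budget}
W_k\ge\frac{\xi^2U}{6}\gtrsim c_i^2,\quad
\frac{b^2}2\le\frac{\chi W_k}4,\quad \vartheta sc_i\le b .
\end{equation}

Let $h$ denote the entry \eqref{c:release}. If $h\ge h^*_{k,i}$, then $G_{k,i}(h)\le G_{k,i}(sh^*_{k,i})\le-sV_{k,i}$. Otherwise $h=-\vartheta sc_i$ and $x_i+h\ge0$, so (i) gives $G_{k,i}(h)=-V_{k,i}+(h-h^*_{k,i})^2/2$. In both cases,
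\begin{equation}\label{c:relcost}
G_{k,i}(h)\le-sV_{k,i}+b^2/2 .
\end{equation}
For a marked user, \eqref{c:basic}, \eqref{c:budget}, and \eqref{c:relcost} give
\[
G_k(\hh_k)\le-sV_k+\chi V_k/2+\chi V_k/4\le-(1-\eta)V_k .
\]

For an unmarked user, \eqref{c:basic} and \eqref{c:budget} give $\|\bv_k\|^2\le2s^2W_k+2b^2\lesssim\chi W_k$. Hence $\pi_k\lesssim\chi p\sqrt{W_k/A}$. The frozen part of $\bg$ is $A\sqrt S\,\bn$, and the curvature above the starting values is $1$. The frozen entries therefore contribute
\[
\xi A\sqrt S\,\pi_k+\pi_k^2/2\lesssim\chi\big(\sqrt{\omega SW_k}+\omega W_k\big)
\]
to $G_k(\hh_k)$. The other entries contribute at most $-sW_k+\chi W_k/2$. By (ii), $V_k\le W_k+2\omega S$. Altogether, for some $C$ depending only on $\nu$,
\begin{multline*}
G_k(\hh_k)+(1-\eta)V_k\\
\le-\tfrac12\chi W_k+C\chi\big(\sqrt{\omega SW_k}+\omega W_k+\omega S\big).
\end{multline*}
Summing the geometric series gives $\omega S\le c_i^2/M\lesssim W_k/M$. The right side is thus negative once $M$ is large and $\omega_0$ is small. This proves \eqref{eq:acc} for every user.

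\subsection{Counting the Rounds}
Let $i_0=\lfloor\ln(1/\epsilon_0)/(4M\omega)\rfloor$. Since $\epsilon_0\le1/10$ and $M\omega\le1/2$,
\[
i_0\ge\frac{\ln(1/\epsilon_0)}{8M\omega},\qquad
c_{i_0}^2\ge e^{-2M\omega i_0}\ge\sqrt{\epsilon_0}>3\epsilon_0 .
\]
Choose $n>i_0$ so large that $\sum_{l=i_0}^nc_l^2\ge2c_{i_0}^2/(3M\omega)$. By \eqref{c:small}, the initial loss of reserve coordinate $l$ is at most $((1+d)^2+\kappa d^2)c_l^2/2\le c_l^2$. Hence
\[
\Delta_0\le\tfrac12+\textstyle\sum_{l\ge1}c_l^2\le1/(M\omega).
\]
Every phase spends at least $N$ rounds before its release. For $j\le i_0N$, coordinates $i_0,\dots,n$ are therefore still at their starting values, and
\[
\Delta_j\ge\frac12\sum_{l=i_0}^nc_l^2\ge\frac{c_{i_0}^2}{3M\omega}>\epsilon_0\Delta_0 .
\]
This proves the claim with $c'=1/(8M)$.

\subsection{Choice of the Marked Users}
Put
\[
Z_1=\kappa(1-\xi)_+^2,\qquad Z_2=\min\{m,\kappa^{1/3},1/(\xi-1)_+\}.
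\]
By \eqref{eq:small} and \eqref{eq:large}, $\Phi\lesssim1+Z_1$ and $\Psi\lesssim Z_1+Z_2$.

If $Z_1\ge1/\omega_0$, apply the claim with $p=0$, for which $A=1/(1-\xi)$ and $\omega=1/Z_1$. Otherwise use \eqref{c:universal}. In both cases, arbitrary norms need $\gtrsim N(1+Z_1)\ln(1/\epsilon_0)$ rounds. This proves (a), and it proves (b) when $Z_2\le\max\{Z_1,8,17/\omega_0\}$.

In the remaining case, $\kappa\ge Z_2^3$ and $Z_1<Z_2$ give $(1-\xi)_+\le\sqrt{Z_2/\kappa}\le1/Z_2$. Together with the definition of $Z_2$, this gives $|\xi-1|\le1/Z_2\le1/8$. Since $m\ge Z_2$, there is a multiple $p$ of $1/m$ in $[3/Z_2,4/Z_2]\subset[0,1/2]$. For this $p$,
\[
\frac1A\ge\frac{1}{Z_2}\Big(-1+3\cdot\frac78\cdot\frac{511}{512}\Big)\ge\frac1{Z_2}.
\]
Hence $\omega\le Z_2^2/\kappa+16/Z_2\le17/Z_2\le\omega_0$. By the claim, common norms need $\gtrsim NZ_2\ln(1/\epsilon_0)$ rounds, which proves (b).\done

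\begin{thebibliography}{16}
\bibitem{mcmahan} H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{cao} Y.~Cao and J.~Yang, ``Towards making systems forget with machine unlearning,'' in \emph{Proc. IEEE Symp. Security and Privacy}, 2015.
\bibitem{liu} G.~Liu, X.~Ma, Y.~Yang, C.~Wang, and J.~Liu, ``Federated unlearning,'' arXiv:2012.13891, 2020.
\bibitem{chen} Y.~Chen, Z.~Zhao, W.~Xu, Z.~Zhang, and Z.~Yang, ``Federated unlearning over wireless networks,'' arXiv:2608.09090, 2026.
\bibitem{shamir} O.~Shamir, N.~Srebro, and T.~Zhang, ``Communication efficient distributed optimization using an approximate Newton-type method,'' in \emph{Proc. ICML}, 2014, arXiv:1312.7853.
\bibitem{yang} Z.~Yang, M.~Chen, W.~Saad, C.~S. Hong, and M.~Shikh-Bahaei, ``Energy efficient federated learning over wireless communication networks,'' \emph{IEEE Trans. Wireless Commun.}, vol.~20, no.~3, pp. 1935--1949, 2021.
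\bibitem{yangdelay} Z.~Yang \emph{et al.}, ``Delay minimization for federated learning over wireless communication networks,'' arXiv:2007.03462, 2020.
\bibitem{dinh} C.~T. Dinh \emph{et al.}, ``Federated learning over wireless networks: Convergence analysis and resource allocation,'' \emph{IEEE/ACM Trans. Netw.}, vol.~29, no.~1, pp. 398--409, 2021.
\bibitem{mahajan} D.~Mahajan, N.~Agrawal, S.~S. Keerthi, S.~Sellamanickam, and L.~Bottou, ``An efficient distributed learning algorithm based on effective local functional approximations,'' arXiv:1310.8418, 2013.
\bibitem{jiang} X.~Jiang, A.~Rodomanov, and S.~U. Stich, ``Federated optimization with doubly regularized drift correction,'' in \emph{Proc. ICML}, 2024.
\bibitem{arjevani} Y.~Arjevani and O.~Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{Proc. NeurIPS}, 2015.
\bibitem{goffin} J.-L. Goffin, ``On convergence rates of subgradient optimization methods,'' \emph{Math. Program.}, vol.~13, pp. 329--347, 1977.
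\bibitem{ghadimi} S.~Ghadimi, ``Conditional gradient type methods for composite nonlinear and stochastic optimization,'' \emph{Math. Program.}, vol.~173, pp. 431--464, 2019.
\bibitem{zhao} R.~Zhao and Q.~Zhu, ``A generalized Frank--Wolfe method with `dual averaging' for strongly convex composite optimization,'' arXiv:2106.15786, 2021.
\bibitem{nemirovski} A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{boyd} S.~Boyd and L.~Vandenberghe, \emph{Convex Optimization}. Cambridge Univ. Press, 2004.
\end{thebibliography}

\end{document}
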